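# Best Proximal Matrices for the Multi-block Linearized Generalized ADMM on Compact Sets: the Price of Parallel Splitting Is a Cotype Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-block linearized generalized ADMM updates $m-1$ blocks in parallel. It has an ergodic $\mathcal O(1/t)$ rate whose constant depends on the proximal matrices. We determine how small this constant can be made under the usual definiteness conditions, when the parallel blocks range over compact convex sets and the method starts at a feasible point with zero multiplier. We first show that the known bound on the objective error is asymptotically attained for all constraint data and all admissible parameters.

For problems whose last block is a free slack variable, we then compare the best tuned scheme with the two-block scheme that treats the $m-1$ blocks jointly. Let the relaxation factor be $\gamma\in[1,2)$, and let the blocks range over a set $K$. The supremum of the ratio of the two constants, over $m$ and the constraint matrices, is exactly $\gamma C(K)^2$, where $C(K)$ is the Gaussian cotype 2 constant of the support function of $K$. This equals $\gamma\pi/2$ for boxes and ellipsoids started at their centres. For given $m$, the worst ratio has order $\min\{m,n/\log n\}$ for $n$-dimensional simplices started at a vertex, and $\min\{m,n\}$ for $n\times n$ correlation matrices started at the identity. For $\gamma=1$ and $\ell$ constraints, nonquadratic proximal terms reduce the worst ratio over all sets from order $\min\{m,\ell/\log\ell\}$ to order $\min\{m,\sqrt\ell\}$, and no further.

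## 1. Introduction

We study the separable convex program
$$
\min\Big\{\sum_{i=1}^m\vartheta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ x_i\in\mathcal X_i\Big\},\tag{1}
$$
where $\vartheta_i:\mathbb R^{n_i}\to\mathbb R$ is convex, $\mathcal X_i$ is closed and convex, and $A_i\in\mathbb R^{\ell\times n_i}$. For $m=2$ a standard solver is the generalized ADMM of Eckstein and Bertsekas [2], whose linearized version (L-GADMM) was analysed by Fang et al. [3]. He, Zhang and Li [1] extended it to $m$ blocks. Put $p=m-1$, $x=(x_1,\dots,x_p)$, $A=(A_1,\dots,A_p)$ and $r^k=Ax^{k+1}+A_mx_m^k-b$. Their scheme is
$$
\begin{aligned}
x_j^{k+1}&=\operatorname*{argmin}_{x_j\in\mathcal X_j}\ \vartheta_j(x_j)+\frac\rho2\Big\|A_jx_j+\sum_{i\ne j}A_ix_i^k-b-\frac{y^k}\rho\Big\|^2+\frac12\|x_j-x_j^k\|_{P_j}^2,\quad j\le p,\\
x_m^{k+1}&=\operatorname*{argmin}_{x_m\in\mathcal X_m}\ \vartheta_m(x_m)+\frac\rho2\Big\|\gamma r^k+A_m(x_m-x_m^k)-\frac{y^k}\rho\Big\|^2+\frac12\|x_m-x_m^k\|_{P_m}^2,\\
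y^{k+1}&=y^k-\rho\big(\gamma r^k+A_m(x_m^{k+1}-x_m^k)\big).
\end{aligned}\tag{2}
$$
Their ergodic $\mathcal O(1/t)$ estimate requires positive definiteness of
$$
\mathcal G_1=\rho(D-A^\top A),\qquad D=\operatorname{diag}(D_1,\dots,D_p),\quad D_j=A_j^\top A_j+P_j/\rho.\tag{3}
$$

The estimate has the same form for every $m$, because the cost of splitting the first $p$ blocks is hidden in $\mathcal G_1$. The customary way to satisfy such a condition is to take $P_j$ of size $m\rho A_j^\top A_j$ [4, 5], which can multiply the constant by a factor of order $m$. Indefinite proximal terms improve the scalar coefficient but leave it linear in $m$ [6]. Pock and Chambolle [7] build diagonal metrics from the entries of the constraint matrix, and Xu [8] designs a hybrid update by semidefinite programming. These rules do not use the shape of the sets $\mathcal X_j$.

Condition (3) allows any block-diagonal majorant of $A^\top A$. We ask how far the estimate of [1] improves when this freedom is used in the best possible way. We call the remaining loss, relative to the two-block scheme, the *price of parallel splitting*.

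**Our contribution.** We assume that $\mathcal X_1,\dots,\mathcal X_p$ are compact, the start is feasible, $y^0=0$, $\mathcal G_1\succ0$ and $P_m\succeq0$. The price is defined for problems whose last block is a free slack variable.

- We find the exact asymptotic worst-case objective error of (2), for all constraint data and parameters (Theorem 3.1).
- For $\gamma\in[1,2)$, the worst price for blocks ranging over $K$ is exactly $\gamma C(K)^2$ (Theorems 4.1 and 4.2). Thus a family of sets has uniformly bounded price if and only if its support functions have uniform cotype 2.
- For $\gamma=1$, the worst price with nonquadratic proximal terms has order $\min\{m,\sqrt\ell\}$. The extremal example is built on a finite affine plane (Theorem 4.3).
- We evaluate the price for boxes, ellipsoids, matrix intervals, simplices and correlation matrices (Section 5).

Several of our tools are classical. The upper bound on the price uses the Gaussian proof of the little Grothendieck inequality [9]. For boxes, the matrix inequality involved is the dual form of Nesterov's $\pi/2$ theorem [10]. The lower bound adapts Grothendieck's example for that constant (see [11]). The role of cotype 2 in such inequalities is known from the work of Maurey and Pisier [9] and, for quadratic maximization, from [12]. Our nonquadratic upper bound uses Gaussian smoothing as in [13, 14]. We are not aware of earlier work that identifies these constants with the performance of a splitting method, or that contains the affine-plane obstruction.

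Section 2 collects the basic inequalities. Section 3 computes the ergodic constant and defines the price, and Section 4 determines the price. Section 5 treats particular sets, and Section 6 concludes.

## 2. Preliminaries

We write $\|z\|_S^2=z^\top Sz$. The letter $g$ denotes a standard Gaussian vector, $\mathbf e_i$ a coordinate vector, and $c$ a positive absolute constant that may change between occurrences. The symbol $\asymp$ means equality up to absolute constant factors.

Throughout, $\mathcal X_1,\dots,\mathcal X_p$ are compact, $A_m$ has full column rank, and (2) starts at a feasible point with $y^0=0$. After a translation this point is the origin, so $b=0$ and $0\in\mathcal X_i$. Set
$$
u=(x,x_m),\qquad w=(u,y),\qquad \mathcal X=\mathcal X_1\times\dots\times\mathcal X_p,\qquad\mathcal W=\mathcal X\times\mathcal X_m\times\mathbb R^\ell .
$$
Write $\vartheta(u)=\sum_i\vartheta_i(x_i)$ and $\operatorname{res}(u)=Ax+A_mx_m$. The feasible set $\mathcal U$ of (1) is compact, and $\vartheta^*$ denotes the optimal value.

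The parameters are *admissible* if $\rho>0$, $\gamma\in(0,2)$, $\mathcal G_1\succ0$ and $P_m\succeq0$. They may depend on the constraint data, but not on $\vartheta$. A weaker condition on $P_m$ is stated in [1], but the proofs there use $\mathcal N\succeq0$ for the matrix $\mathcal N$ below, and this forces $P_m\succeq0$.

Let $\bar y^k=y^k-\rho r^k$ and $\bar w^k=(u^{k+1},\bar y^k)$. The subproblems in (2) have unique solutions, characterized by
$$
\begin{aligned}
A^\top\bar y^k-\mathcal G_1(x^{k+1}-x^k)&\in\partial_x\vartheta(u^{k+1})+N_{\mathcal X}(x^{k+1}),\\
A_m^\top y^{k+1}-P_m(x_m^{k+1}-x_m^k)&\in\partial\vartheta_m(x_m^{k+1})+N_{\mathcal X_m}(x_m^{k+1}),
\end{aligned}\tag{4}
$$
where $N$ denotes the normal cone. Define $\mathcal F(w)=(-A^\top y,-A_m^\top y,\operatorname{res}(u))$ and
$$
\mathcal H=\begin{pmatrix}\mathcal G_1&0&0\\0&P_m+\frac\rho\gamma A_m^\top A_m&\frac{1-\gamma}\gamma A_m^\top\\0&\frac{1-\gamma}\gamma A_m&\frac1{\gamma\rho}I\end{pmatrix}\succ0,\qquad
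\mathcal N=\operatorname{diag}\Big(\mathcal G_1,P_m,\frac{2-\gamma}\rho I\Big)\succeq0 .
$$

**Lemma 2.1** ([1, Lemmas 3.1 and 3.2]). *For any starting point and all $w\in\mathcal W$,*
$$
\vartheta(u)-\vartheta(u^{k+1})+(w-\bar w^k)^\top\mathcal F(\bar w^k)\ge(w-\bar w^k)^\top\mathcal H(w^k-w^{k+1}).\tag{5}
$$
*Moreover, for every vector $w$,*
$$
2(w-\bar w^k)^\top\mathcal H(w^k-w^{k+1})=\|w-w^{k+1}\|_{\mathcal H}^2-\|w-w^k\|_{\mathcal H}^2+\|w^k-\bar w^k\|_{\mathcal N}^2 .\tag{6}
$$

Inequality (5) is (4) combined with the multiplier update. Identity (6) uses only the linear relation between $w^k$, $\bar w^k$ and $w^{k+1}$. It therefore also holds for the difference of two trajectories.

**Lemma 2.2.** *Let $\hat u^t=\frac1t\sum_{k=1}^tu^k$.*

*(I) For every solution $u^*$ and every $y$,*
$$
\vartheta(\hat u^t)-\vartheta^*-y^\top\operatorname{res}(\hat u^t)\le\frac1{2t}\|(u^*,y)\|_{\mathcal H}^2 .
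$$

*(II) For two trajectories of (2) with arbitrary starting points, $\|w^k-\tilde w^k\|_{\mathcal H}$ is nonincreasing.*

*Proof.* For $w=(u^*,y)$ we have $(w-\bar w^k)^\top\mathcal F(\bar w^k)=y^\top\operatorname{res}(u^{k+1})$. Substituting (6) into (5), summing and using convexity gives (I).

For (II), let $\delta^k=w^k-\tilde w^k$, and let $\bar\delta^k$ be the difference of the barred points. Test (5) for each trajectory at the barred point of the other, and add. Since $\mathcal F$ is linear and skew, we get $(\bar\delta^k)^\top\mathcal H(\delta^k-\delta^{k+1})\ge0$. Now apply (6) to the differences with $w=0$. $\square$

## 3. The exact ergodic constant of the L-GADMM scheme

For fixed constraint data, fixed parameters and $\Lambda\ge0$, define the worst-case error
$$
\mathcal E_t(\Lambda)=\sup_{\vartheta_1,\dots,\vartheta_m\ \text{convex}}\big\{\vartheta(\hat u^t)-\vartheta^*+\Lambda\|\operatorname{res}(\hat u^t)\|\big\}.
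$$
Also set
$$
S=\operatorname{diag}\Big(\mathcal G_1+\frac\rho\gamma A^\top A,\ P_m\Big),\qquad\Delta=\max_{u\in\mathcal U}\|u\|_S^2 .
$$
For $u\in\mathcal U$ we have $\|(u,0)\|_{\mathcal H}=\|u\|_S$. Lemma 2.2(I) and the triangle inequality give
$$
\mathcal E_t(\Lambda)\le\frac1{2t}\Big(\sqrt\Delta+\frac\Lambda{\sqrt{\gamma\rho}}\Big)^2.\tag{7}
$$

Motion at constant speed under a linear objective is a familiar worst case for proximal methods [15]. We show that it can be realized inside any constraint data.

**Theorem 3.1.** *There is $c_\gamma\ge0$, depending only on $\gamma$ and with $c_1=0$, such that for all constraint data, all admissible parameters and all $t\ge1$,*
$$
\frac{\Delta}{2(t+1+2c_\gamma)}\le\mathcal E_t(0)\le\frac\Delta{2t}.\tag{8}
$$
*The lower bound holds already for linear objectives. Moreover, for some linear objective, every convex combination of $u^1,\dots,u^t$ has objective error at least $\Delta/(4(t+c_\gamma))$.*

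*Proof.* The upper bound is (7). For the lower bound put
$$
s=\frac1\gamma-1>-\frac12,\qquad c_\gamma=|s|\Big(1+\sqrt{1+\tfrac{16}{\gamma^3(2-\gamma)}}\Big).
$$
Let $u^\circ\in\mathcal U$ attain $\Delta$, and let $\tau\ge t+|s|$. Define
$$
v=(v_x,v_m)=u^\circ/\tau,\qquad\vartheta(u)=-v^\top Su .
$$
This objective is linear, hence separable.

We claim that $\tilde w^k=((k+s)v_x,\,kv_m,\,0)$, $0\le k\le t$, is a trajectory of (2). For $k\ge1$ these points lie in $\mathcal W$. Since $Av_x+A_mv_m=0$, we have $r^k=Av_x/\gamma$, so the multiplier stays zero. The left sides of (4) are $-(\mathcal G_1+\frac\rho\gamma A^\top A)v_x$ and $-P_mv_m$, which are the two parts of $\nabla\vartheta$. This proves the claim.

Let $w^k$ be the trajectory from the origin, and write $w^k-\tilde w^k=(\delta_x^k,\delta_m^k,\rho\eta^k)$ and $a^k=A_m\delta_m^k$. By Lemma 2.2(II), with $\epsilon=|s|\,\|v\|_S$,
$$
\|\delta_x^k\|_{\mathcal G_1}^2+\|\delta_m^k\|_{P_m}^2+\frac\rho\gamma\Big(\|a^k\|^2+2(1-\gamma)(a^k)^\top\eta^k+\|\eta^k\|^2\Big)\le\epsilon^2 .
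$$
The expression in parentheses is at least $\gamma(2-\gamma)\max\{\|a^k\|^2,\|\eta^k\|^2\}$. Hence $\|a^k\|$ and $\|\eta^k\|$ are at most $\epsilon/\sqrt{\rho(2-\gamma)}$. The multiplier update gives
$$
\gamma A\delta_x^{k+1}=\eta^k-\eta^{k+1}+(1-\gamma)a^k-a^{k+1},
$$
so $\frac\rho\gamma\|A\delta_x^{k+1}\|^2\le16\epsilon^2/(\gamma^3(2-\gamma))$. Together with $\|\tilde u^k-kv\|_S\le\epsilon$, these bounds yield $\|u^k-kv\|_S\le c_\gamma\|v\|_S$ for $1\le k\le t$.

Since $\vartheta^*\le\vartheta(u^\circ)=-\tau\|v\|_S^2$, we conclude that
$$
\vartheta(u^k)-\vartheta^*\ge(\tau-k-c_\gamma)\,\Delta/\tau^2,\qquad1\le k\le t .
$$
Averaging with $\tau=t+1+2c_\gamma$ gives (8). Taking $\tau=2(t+c_\gamma)$ gives the last assertion. $\square$

We say that (1) is in *sharing form* if $A_m=-I$ and $\mathcal X_m=\mathbb R^\ell$. It then reads $\min_{x\in\mathcal X}\sum_{j\le p}\vartheta_j(x_j)+\vartheta_m(Ax)$. Put
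$$
R=\max_{x\in\mathcal X}\|Ax\|,
$$
and assume $R>0$. In sharing form, the infimum of $\Delta$ over admissible proximal matrices is $\Pi\rho R^2/\gamma$, where
$$
\Pi=\frac1{R^2}\ \inf_{\substack{D\succ A^\top A\\ D\ \text{block diagonal}}}\ \max_{x\in\mathcal X}\big\{\gamma\|x\|_D^2+(1-\gamma)\|Ax\|^2\big\}.\tag{9}
$$

If the first $p$ blocks are merged into one, $D$ need not be block diagonal, and the infimum of $\Delta$ is $\rho R^2/\gamma$. By Theorem 3.1, $\Pi\ge1$ is therefore the limiting ratio of the best worst-case objective errors of the two schemes, at equal $\rho$ and $\gamma$. We call $\Pi$ the **price of parallel splitting**.

The same number governs the error when infeasibility is counted and $\rho$ is tuned as well.

**Corollary 3.1.** *Consider the sharing form, and fix $\gamma\in(0,2)$ and $\Lambda>0$. With infima taken over admissible $\rho,P_1,\dots,P_m$,*
$$
\frac{\sqrt\Pi\,R\Lambda}{\sqrt8\,\gamma}\le\inf\,\liminf_{t\to\infty}t\,\mathcal E_t(\Lambda)\le\inf\,\sup_{t\ge1}t\,\mathcal E_t(\Lambda)\le\frac{2\sqrt\Pi\,R\Lambda}\gamma .
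$$

*Proof.* For the upper bound take $P_m=0$ and a nearly optimal $D$, and choose $\rho$ so that the two terms in (7) are equal.

For the lower bound take a vector $\zeta$ with $\|\zeta\|=\Lambda/(2\rho(1+\gamma t))$, and set
$$
\vartheta_j(x_j)=\Lambda\|A_jx_j\|\quad(j\le p),\qquad\vartheta_m(x_m)=\tfrac\Lambda2\|x_m-\zeta\| .
$$
For large $t$ we have $\|(\rho I+P_m)\zeta\|\le\Lambda/2$. Then (4) shows that the iterates for $1\le k\le t$ are $x^k=0$, $x_m^k=\zeta$ and $y^k=\rho(1+\gamma(k-1))\zeta$. Since $\vartheta^*\le\vartheta(0)=\Lambda\|\zeta\|/2$, the error is at least $\Lambda\|\zeta\|/2$. Combining this with (8),
$$
\liminf_t t\,\mathcal E_t(\Lambda)\ge\max\Big\{\frac\Delta2,\frac{\Lambda^2}{4\gamma\rho}\Big\}\ge\Lambda\sqrt{\frac\Delta{8\gamma\rho}} .
$$
Finally, $\Delta\ge\Pi\rho R^2/\gamma$. $\square$

## 4. The price of parallel splitting

From now on the problem is in sharing form and $\gamma\in[1,2)$.

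### 4.1 Quadratic proximal terms

For a compact convex set $K\ni0$, let $h_K(a)=\max_{\xi\in K}a^\top\xi\ge0$ be its support function, and let $\omega_K(a)=h_K(a)+h_K(-a)$. Define $C(K)$ as the least constant such that
$$
\Big(\sum_{i=1}^kh_K(a_i)^2\Big)^{1/2}\le C(K)\ \mathbb E\,h_K\Big(\sum_{i=1}^kg_ia_i\Big)\tag{10}
$$
for all finite families $a_1,\dots,a_k$. When $K=-K$, this is the Gaussian cotype 2 constant of the seminorm $h_K$, normalized by the first moment. It is always finite (Lemma 5.1), and $C(LK)\le C(K)$ for every linear map $L$.

We abbreviate $h_j=h_{\mathcal X_j}$ and $\omega_j=\omega_{\mathcal X_j}$. Because $\mathcal X$ is a product,
$$
R=\max_{\|y\|=1}\sum_{j=1}^ph_j(A_j^\top y).\tag{11}
$$

**Theorem 4.1.** *Let $C=\max_{j\le p}C(A_j\mathcal X_j)$, so that $C\le\max_{j\le p}C(\mathcal X_j)$. Then*
$$
\Pi\le\gamma\min\{C^2,\,4p\}.
$$
*If $\mathcal X=-\mathcal X$, then $4p$ may be replaced by $p$.*

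*Proof.* Let $\Gamma^2=\inf_D\max_{x\in\mathcal X}\|x\|_D^2$, with $D$ as in (9). Since $\gamma\ge1$, we have $\Pi\le\gamma\Gamma^2/R^2$.

First take $D_j=pA_j^\top A_j+\epsilon I$. For random signs, $\sum_j\|A_jx_j\|^2=\mathbb E\|\sum_j\pm A_jx_j\|^2$. Each signed sum is a difference of two points of $A\mathcal X$, and is itself in $A\mathcal X$ in the symmetric case. Letting $\epsilon\to0$ gives $\Gamma^2\le4pR^2$ and $\Gamma^2\le pR^2$, respectively.

It remains to prove $\Gamma\le CR$. Let $\mathcal Y_j=\operatorname{conv}\{\xi\xi^\top:\xi\in\mathcal X_j\}$, a compact convex set. The minimax theorem and semidefinite duality give
$$
\Gamma^2=\max_{Y_j\in\mathcal Y_j}\ \inf_D\ \sum_j\langle D_j,Y_j\rangle=\max\{\langle A^\top A,Y\rangle:\ Y\succeq0,\ Y_{jj}\in\mathcal Y_j\}.
$$
Duality applies because the problem in $D$ is strictly feasible and bounded below. Write a maximizer as $Y=VV^\top$, with block rows $V_j$. For some $W$ with $\|W\|_F=1$,
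$$
\Gamma=\|AV\|_F=\sum_j\operatorname{tr}(W^\top A_jV_j).
$$

Fix $j$. We have $V_jV_j^\top=\Xi\Xi^\top$, where $\Xi$ has columns $\sqrt{\lambda_i}\,\xi_i$ with $\xi_i\in\mathcal X_j$ and $\sum_i\lambda_i=1$. Hence $V_j=\Xi O$, where $O=\Xi^+V_j$ has spectral norm at most one. Let $b_i$ be the columns of $WO^\top$. Then
$$
\operatorname{tr}(W^\top A_jV_j)=\sum_i\sqrt{\lambda_i}\,b_i^\top A_j\xi_i\le\Big(\sum_ih_j(A_j^\top b_i)^2\Big)^{1/2}\le C\,\mathbb E\,h_j(A_j^\top WO^\top g).
$$
The covariance of $WO^\top g$ is dominated by that of $Wg$. Adding an independent Gaussian vector and applying Jensen's inequality therefore bounds the last expectation by $\mathbb E\,h_j(A_j^\top Wg)$. Summing over $j$ and using (11), we obtain $\Gamma\le CR\,\mathbb E\|Wg\|\le CR$. $\square$

The next lemma turns any family of vectors in (10) into constraint matrices.

**Lemma 4.1.** *Let $T=(a_1,\dots,a_k)$ satisfy $\sum_ih_K(a_i)^2=1$, and put*
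$$
\mu=\mathbb E\,h_K(Tg),\qquad\sigma=\max_{\|z\|=1}h_K(Tz).
$$
*Let $p$ be even, $\ell\ge k$, $\epsilon\in(0,1)$ and $\mathcal X_1=\dots=\mathcal X_p=K$. There are matrices $A_1,\dots,A_p$ with $\ell$ rows such that*
$$
(1-\epsilon)\sqrt{\gamma/\Pi}\le\mu\sqrt{1+1/\ell}+c\,\sigma\sqrt{\ell\log(3/\epsilon)/p}.\tag{12}
$$

*Proof.* For $j\le p/2$, let $U_j$ consist of the first $k$ rows of independent Haar-distributed orthogonal $\ell\times\ell$ matrices. Put $U_{j+p/2}=-U_j$, and $A_j=(TU_j)^\top$ for all $j\le p$.

We first bound the numerator of (9). Let $\alpha_i=h_K(a_i)$, and choose $\xi_i\in K$ with $a_i^\top\xi_i=\alpha_i$. Let $\Xi$ have columns $\alpha_i\xi_i$, and let $V$ have block rows $V_j=\Xi U_j$. Since $U_jU_j^\top=I$, we have $\operatorname{tr}(A_jV_j)=\operatorname{tr}(T^\top\Xi)=1$.

The points $x^{(i)}=(\xi_i,\dots,\xi_i)$ lie in $\mathcal X$ and satisfy $Ax^{(i)}=0$. For every block-diagonal $D\succ A^\top A$,
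$$
\sum_i\alpha_i^2\|x^{(i)}\|_D^2=\operatorname{tr}(V^\top DV)\ge\|AV\|_F^2\ge\frac{(\operatorname{tr}AV)^2}\ell=\frac{p^2}\ell .
$$
As $\sum_i\alpha_i^2=1$, it follows that
$$
\Pi\ge\frac{\gamma p^2}{\ell R^2}.\tag{13}
$$

We next bound $R$. By (11), it is the maximum on the unit sphere of the seminorm $F(y)=\sum_{j\le p/2}\omega_K(TU_jy)$. For a fixed unit vector $y$, the summands are $2\sigma$-Lipschitz functions of independent uniform points of the sphere. For $g\in\mathbb R^\ell$ we have $\mathbb E\|g\|\ge\ell/\sqrt{\ell+1}$, so each summand has mean $2\mu/\mathbb E\|g\|\le2\mu\sqrt{\ell+1}/\ell$.

By concentration on the sphere [16], $F(y)-\mathbb EF(y)$ is subgaussian with variance parameter at most $cp\sigma^2/\ell$. Take an $\epsilon$-net of the sphere with at most $(3/\epsilon)^\ell$ points. The maximum of $F$ on the net is at least $(1-\epsilon)R$. Therefore
$$
(1-\epsilon)\,\mathbb ER\le p\mu\sqrt{\ell+1}/\ell+c\,\sigma\sqrt{p\log(3/\epsilon)} .
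$$
Choose an outcome with $R\le\mathbb ER$ and substitute in (13). $\square$

For $K\ne\{0\}$, let $\Pi_m(K)$ be the supremum of $\Pi$ over $\ell$ and $A$ when $\mathcal X_1=\dots=\mathcal X_{m-1}=K$. It is nondecreasing in $m$, because adding a block with $A_j=0$ leaves the price unchanged.

**Theorem 4.2.** *For every compact convex set $K\ne\{0\}$ containing the origin and every $\gamma\in[1,2)$,*
$$
\sup_m\Pi_m(K)=\lim_{m\to\infty}\Pi_m(K)=\gamma\,C(K)^2 .
$$

*Proof.* The upper bound is Theorem 4.1. In (12), let $p\to\infty$, then $\ell\to\infty$ and $\epsilon\to0$. This gives $\sup_m\Pi_m(K)\ge\gamma/\mu^2$. By (10), the supremum of $1/\mu$ over normalized families $T$ is $C(K)$. $\square$

*Remark 4.1.* The sharing form matters only for the lower bounds. For an arbitrary last block, the matrices of Theorem 4.1 with $P_m=0$ give $\mathcal E_t(0)\le\rho(C^2R^2+\epsilon)/(2t)$ for any prescribed $\epsilon>0$.

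*Remark 4.2.* Theorem 4.2 is unchanged if every $A_j$ must have full column rank, as in [1]. Append the rows $\epsilon I$ to $A$. This shrinks the set of matrices $D$ in (9) and changes the other terms by $\mathcal O(\epsilon)$.

### 4.2 Nonquadratic proximal terms

We now ask whether Bregman proximal terms, as in [17], can remove the price. In this subsection $\gamma=1$ and $P_m=0$. Let $\psi_j$ be strictly convex and continuously differentiable on a convex neighbourhood of $\mathcal X_j$, and put $\psi(x)=\sum_j\psi_j(x_j)$. Write $B_f(z,z')=f(z)-f(z')-\nabla f(z')^\top(z-z')$. Replace the first line of (2) by
$$
x_j^{k+1}=\operatorname*{argmin}_{x_j\in\mathcal X_j}\ \vartheta_j(x_j)-\big(y^k-\rho\operatorname{res}(u^k)\big)^\top A_jx_j+\rho B_{\psi_j}(x_j,x_j^k).\tag{14}
$$
The choice $\psi_j=\frac12\|\cdot\|_{D_j}^2$ recovers (2). As the counterpart of (3), call $\psi$ *admissible* if $\Psi(x)=\psi(x)-\frac12\|Ax\|^2$ is convex on $\mathcal X$.

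**Lemma 4.2.** *For admissible $\psi$, scheme (14) satisfies $\lim_{t\to\infty}t\,\mathcal E_t(0)=\rho\max_{x\in\mathcal X}B_\psi(x,0)$.*

*Proof.* In (5), the term $(x-x^{k+1})^\top\mathcal G_1(x^k-x^{k+1})$ is replaced by
$$
\rho(x-x^{k+1})^\top\big(\nabla\Psi(x^k)-\nabla\Psi(x^{k+1})\big)=\rho\big(B_\Psi(x,x^{k+1})-B_\Psi(x,x^k)+B_\Psi(x^{k+1},x^k)\big).
$$
The other terms are unchanged, and $B_\Psi\ge0$ on $\mathcal X\times\mathcal X$. Summing as in Lemma 2.2 gives
$$
t\big(\vartheta(\hat u^t)-\vartheta^*\big)\le\rho B_\Psi(x^*,0)+\tfrac\rho2\|Ax^*\|^2=\rho B_\psi(x^*,0).
$$

Conversely, fix $x^\circ\in\mathcal X$. Take $\vartheta_m=0$, so that $y^k=0$ and $\operatorname{res}(u^k)=0$ for all $k$. For $j\le p$ take
$$
\vartheta_j(x_j)=-\frac\rho t\big(\nabla\psi_j(x_j^\circ)-\nabla\psi_j(0)\big)^\top x_j+M\operatorname{dist}(x_j,\mathbb Rx_j^\circ).
$$
Blocks with $x_j^\circ=0$ stay at zero. For the others, put $\phi_j(s)=\psi_j(sx_j^\circ)$ and define $s_j(\theta)\in[0,1]$ by $\phi_j'(s_j(\theta))=(1-\theta)\phi_j'(0)+\theta\phi_j'(1)$.

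For large $M$ the iterates are $x_j^k=s_j(k/t)x_j^\circ$, $k\le t$. Indeed, at these points the gradient of the smooth part of (14) is orthogonal to $x_j^\circ$, so a subgradient of the distance term cancels it. Comparing with the feasible point $(x^\circ,Ax^\circ)$ gives
$$
t\,\mathcal E_t(0)\ge\rho\sum_j\big(\phi_j'(1)-\phi_j'(0)\big)\frac1t\sum_{k=1}^t\big(1-s_j(k/t)\big).
$$
The right side converges to $\rho\sum_j\int_0^1(1-s)\,d\phi_j'(s)=\rho B_\psi(x^\circ,0)$. $\square$

The price with nonquadratic terms is thus
$$
\Pi^{\rm B}=\frac2{R^2}\ \inf_{\psi\ \text{admissible}}\ \max_{x\in\mathcal X}B_\psi(x,0),\qquad1\le\Pi^{\rm B}\le\Pi .
$$

**Theorem 4.3.** *Over all sharing problems with $p$ parallel blocks and $\ell$ constraints,*
$$
\tfrac14\min\{p,\sqrt\ell\}\le\sup\Pi^{\rm B}\le\min\{4p,\,8\sqrt\ell\}.
$$
*If $\ell$ is unrestricted and $\mathcal X=-\mathcal X$, the supremum is exactly $p=m-1$.*

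*Proof. Upper bound.* The bounds in terms of $p$ follow from Theorem 4.1. For the bound in terms of $\ell$, define
$$
f_j(a)=\mathbb E\,\omega_j(a+\epsilon g),\qquad\varphi_j(a)=\mathbb E f_j(a+2RA_j^\top g)+\tfrac\epsilon2\|a\|^2 .
$$
The function $\varphi_j$ is even, smooth and strongly convex. Let $\psi_j$ be its convex conjugate. Then $\psi_j$ is smooth and strictly convex, and its Hessians are the inverses of those of $\varphi_j$.

Let $\|y\|=1$. Since $|y^\top A_j\nabla f_j|\le\omega_j(A_j^\top y)$, Gaussian integration by parts gives, at every point $a$,
$$
\begin{aligned}
y^\top A_j\nabla^2\varphi_j(a)A_j^\top y&=\frac1{2R}\,\mathbb E\big[(y^\top g)\,y^\top A_j\nabla f_j(a+2RA_j^\top g)\big]+\epsilon\|A_j^\top y\|^2\\
&\le\frac{\sqrt{2/\pi}}{2R}\,\omega_j(A_j^\top y)+\epsilon\|A_j^\top y\|^2 .
\end{aligned}
$$
By (11), $\sum_j\omega_j(A_j^\top y)\le2R$. So for small $\epsilon$ we have $\sum_jA_j\nabla^2\varphi_j(a_j)A_j^\top\preceq I$ for all points $a_1,\dots,a_p$. This is equivalent to $\nabla^2\psi\succeq A^\top A$, so $\psi$ is admissible.

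By Jensen's inequality $\varphi_j\ge\omega_j\ge h_j$, so $\psi_j\le0$ on $\mathcal X_j$. By evenness, $\nabla\psi_j(0)=0$ and $\psi_j(0)=-\varphi_j(0)$. Hence, for $x\in\mathcal X$,
$$
B_\psi(x,0)\le\sum_j\varphi_j(0)\le2R\,\mathbb E\sum_j\omega_j(A_j^\top g)+\mathcal O(\epsilon)\le4R^2\sqrt\ell+\mathcal O(\epsilon).
$$
Thus $\Pi^{\rm B}\le8\sqrt\ell$.

*Lower bound.* Let $q\ge p$ be prime, and index the coordinates of $\mathbb R^{q^2}$ by the points of the plane $\mathbb F_q^2$. Assign a different slope to each block $j$, and let $\mathcal L_j$ be the set of $q$ lines of that slope. Define
$$
A_j=I,\qquad\mathcal X_j=\operatorname{conv}\Big\{\sum_{i\in L}\pm\mathbf e_i:\ L\in\mathcal L_j\Big\}.
$$
Lines of different slopes meet in one point. Evaluating $\|Ax\|^2$ at the vertices of $\mathcal X$ therefore gives
$$
R^2\le pq+p(p-1).\tag{15}
$$

Let $\psi$ be admissible, and put
$$
\kappa_{ij}=\min\{\psi_j(z+\mathbf e_i)+\psi_j(z-\mathbf e_i)-2\psi_j(z):\ z\pm\mathbf e_i\in\mathcal X_j\}.
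$$
Fix $i$, let $x$ consist of the $p$ minimizers, and let $d=(\mathbf e_i,\dots,\mathbf e_i)$. The inequality $\Psi(x+d)+\Psi(x-d)\ge2\Psi(x)$ says that
$$
\sum_j\kappa_{ij}\ge\|Ad\|^2=p^2.\tag{16}
$$

Now fix $j$ and $L\in\mathcal L_j$. Start at zero and add the vectors $\pm\mathbf e_i$, $i\in L$, one at a time with independent random signs. The walk stays in $\mathcal X_j$, and the step in direction $i$ raises the expectation of $\psi_j$ by at least $\kappa_{ij}/2$. Its endpoint has mean zero, so
$$
2\max_{z\in\mathcal X_j}B_{\psi_j}(z,0)\ge\sum_{i\in L}\kappa_{ij}.
$$
The $q$ lines of $\mathcal L_j$ partition the plane. Averaging over them, summing over $j$ and using (16), we get $2\max_{\mathcal X}B_\psi(\cdot,0)\ge qp^2$. By (15),
$$
\Pi^{\rm B}\ge\frac{pq}{q+p-1}\ge\frac p2 .
$$
These sets are symmetric, and letting $q\to\infty$ proves the last assertion.

For given $p$ and $\ell\ge4$, choose a prime $q\in[\sqrt\ell/2,\sqrt\ell]$. Use the construction with $\min\{p,q\}$ blocks, padded with zero rows and with blocks $\mathcal X_j=\{0\}$. For $\ell<4$, the bound $\Pi^{\rm B}\ge1$ suffices. $\square$

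## 5. Applications to boxes, simplices and correlation matrices

We now evaluate the price for concrete sets. They include the bounded sets that occur in the calibration of correlation matrices, which is the application considered in [1].

**Theorem 5.1.** *(I) Let $K\ne\{0\}$ be a Minkowski sum of possibly degenerate ellipsoids centred at the origin, for example a box or a product of balls. Then $\sup_m\Pi_m(K)=\gamma\pi/2$, and no set has a smaller value.*

*(II) Let $K$ be a matrix interval $\{X:H_L\preceq X\preceq H_U\}$ in the semidefinite order, centred at its midpoint. Then $\sup_m\Pi_m(K)\le c$, independently of the matrix size.*

*(III) Moving the starting point within $K$ changes $\sup_m\Pi_m(K)$ by a factor of at most $4$.*

*Proof.* (I) If $\lambda_i\ge0$ and $\sum_i\lambda_i=1$, concavity gives
$$
\mathbb E\Big(\sum_i\lambda_ig_i^2\Big)^{1/2}\ge\sum_i\lambda_i\,\mathbb E|g_i|=\sqrt{2/\pi}.
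$$
After diagonalizing the covariance, this proves (10) with constant $\sqrt{\pi/2}$ for every Euclidean seminorm. The triangle inequality in $\ell_2$ extends it to sums of such seminorms, which are the support functions in question.

For an arbitrary $K\ne\{0\}$, choose $a$ with $h_K(a)\ge h_K(-a)$ and $h_K(a)>0$. Then $\mathbb E\,h_K(g_1a)\le\sqrt{2/\pi}\,h_K(a)$, so $C(K)^2\ge\pi/2$. Now apply Theorem 4.2.

(II) The set is a linear image of $\{Z:-I\preceq Z\preceq I\}$, whose support function is the trace norm. By Tomczak-Jaegermann's theorem [18], the trace norm has cotype 2 with a constant independent of the dimension. By the equivalence of Gaussian moments [16], it satisfies (10) with an absolute constant.

(III) The function $\omega_K=h_{K-K}$ is invariant under translation of $K$. We have $\omega_K(a)/2\le\max_\pm h_K(\pm a)\le\omega_K(a)$ and $\mathbb E\,h_K(Tg)=\frac12\mathbb E\,\omega_K(Tg)$. Changing the signs of the $a_i$ does not affect the right side of (10). Hence $C(K-K)\le C(K)\le2C(K-K)$. $\square$

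For a box $\mathcal X=\prod_i[-\beta_i,\beta_i]$, Theorem 4.1 can be applied with each coordinate as a block. The bound $\gamma\pi/2$ is then obtained, up to an arbitrarily small loss, from one semidefinite program:
$$
\min\Big\{\sum_i\beta_i^2d_i:\ \operatorname{Diag}(d)\succeq A^\top A\Big\}.
$$
With $D=\operatorname{Diag}(d)+\epsilon I$, the parallel subproblems of (2) are proximal steps in a diagonal metric.

The next estimate is of a standard kind in the local theory of normed spaces. We include a proof that does not need symmetry.

**Lemma 5.1.** *If $K$ has dimension at most $n$, then $C(K)^2\le cn/\log(n+1)$.*

*Proof.* Take $T,\mu,\alpha_i,\xi_i$ as in Lemma 4.1, and let $Z=T^\top K$, so that $\mu=\mathbb E\max_{z\in Z}g^\top z$. Choose $z_s\in Z$ successively at the largest possible distance $\delta_s$ from $F_{s-1}=\operatorname{span}(z_1,\dots,z_{s-1})$. The points $0,z_1,\dots,z_s$ are $\delta_s$-separated. Sudakov's minoration [16] therefore gives $\delta_s\le c\mu/\sqrt{\log(s+1)}$.

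For $1\le2^r\le n$, let $Q_r$ be the orthogonal projector onto $F_{2^{r+1}-1}\cap F_{2^r-1}^\perp$. Its rank is at most $2^r$. For $z\in Z$ we have $z=\sum_rQ_rz$ and $\|Q_rz\|\le\delta_{2^r}$. By the Cauchy–Schwarz inequality,
$$
1=\sum_i\alpha_i\,\mathbf e_i^\top T^\top\xi_i\le\sum_r\delta_{2^r}\sum_i\alpha_i\|Q_r\mathbf e_i\|\le\sum_r2^{r/2}\delta_{2^r}\le c\mu\sqrt{\frac n{\log(n+1)}} .\qquad\square
$$

**Theorem 5.2.** *(I) For the simplex $K=\{\xi\in\mathbb R^n:\xi\ge0,\ \sum_i\xi_i\le1\}$,*
$$
\Pi_m(K)\asymp\min\{m,\ n/\log(n+1)\}.
$$
*No set of dimension $n$ has a price of larger order. Over all sharing problems with $m$ blocks and $\ell$ constraints, $\sup\Pi\asymp\min\{m,\ell/\log(\ell+1)\}$.*

*(II) For $n\ge2$ and $K=\{X-I:\ X\succeq0,\ X_{11}=\dots=X_{nn}=1\}$, the $n\times n$ correlation matrices started at the identity,*
$$
\Pi_m(K)\asymp\min\{m,n\}.
$$

*Proof.* Suppose that a normalized family $T$ of $k$ vectors has $\sigma\le k^{-1/2}$. Apply Lemma 4.1 with $\ell=k$ and $\epsilon=1/2$, adding a zero block if $p$ is odd and using $\Pi\ge1$ if $p=1$. This gives
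$$
\Pi_m(K)\ge c\min\{m,\mu^{-2}\}.\tag{17}
$$

(I) Take $a_i=\mathbf e_i/\sqrt n$. Then $\sigma=n^{-1/2}$ and $\mu\le\sqrt{2\log(n+1)/n}$. So (17) gives the lower bounds, with $\ell=n$ constraints. The upper bounds follow from Theorem 4.1 and Lemma 5.1, since $\dim A_j\mathcal X_j\le\min\{\dim\mathcal X_j,\ell\}$.

(II) Let $\nu$ be a power of two with $n/4<\nu\le n/2$. Let $H$ be a $\nu\times\nu$ Hadamard matrix with rows $\eta_1,\dots,\eta_\nu$. Write $X'$ for the submatrix of $X$ with rows $1,\dots,\nu$ and columns $\nu+1,\dots,2\nu$. Define $k=\nu^2$ functionals by
$$
\langle a_{rs},X\rangle=\nu^{-3}\,\eta_r^\top X'\eta_s .
$$
A correlation matrix is a Gram matrix of unit vectors, so $X'$ has trace norm at most $\nu$. For every $\nu\times\nu$ matrix $Y$, it follows that
$$
h_K\Big(\sum_{r,s}Y_{rs}a_{rs}\Big)=\nu^{-3}\max_X\langle Y,HX'H^\top\rangle\le\|Y\|_2/\nu ,
$$
where $\|Y\|_2$ is the spectral norm. Taking $X=zz^\top$ with $z=(\eta_r,\eta_s,1,\dots,1)$ shows that $h_K(a_{rs})=1/\nu$. Thus the family is normalized and $\sigma\le k^{-1/2}$. A Gaussian $\nu\times\nu$ matrix has expected spectral norm at most $2\sqrt\nu$, so $\mu\le2/\sqrt\nu$. Now (17) gives the lower bound.

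For the upper bound, let $W$ be symmetric with zero diagonal and rows $W_i$, and put $\chi(W)=\sum_i\|W_i\|$. Then $h_K(W)\le\sum_{i,j}|W_{ij}|\le\sqrt n\,\chi(W)$.

For sign vectors $z,z'$, let $v_\pm=(z\pm z')/2$. Resetting the diagonal of $v_\pm v_\pm^\top$ to one gives a correlation matrix. Hence
$$
z^\top Wz'=v_+^\top Wv_+-v_-^\top Wv_-\le\omega_K(W).
$$
Maximize over $z$ and average over $z'$. Khintchine's inequality gives $\chi(W)\le\sqrt2\,\omega_K(W)$.

Since $\chi$ is a sum of Euclidean seminorms, it satisfies (10) with constant $\sqrt{\pi/2}$. Therefore, for any family $T=(a_i)$,
$$
\Big(\sum_ih_K(a_i)^2\Big)^{1/2}\le\sqrt{\pi n/2}\ \mathbb E\,\chi(Tg)\le2\sqrt{\pi n}\ \mathbb E\,h_K(Tg).
$$
So $C(K)^2\le4\pi n$, and Theorem 4.1 completes the proof. $\square$

## 6. Conclusions

For compact parallel blocks and a feasible start with zero multiplier, the ergodic objective bound of the multi-block L-GADMM is asymptotically exact. At given $\rho$ and $\gamma$ it can be improved only through the proximal terms. In sharing form with $\gamma\in[1,2)$, the limit of that improvement by proximal matrices is set by the cotype constant of the block sets.

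On boxes, ellipsoids and matrix intervals, any number of blocks can be split at a bounded price. On simplices and correlation matrices, the worst price grows linearly in $m$ until it reaches a level fixed by the dimension. For $\gamma=1$, nonquadratic terms lower the worst such level to order $\sqrt\ell$, but they do not remove it.

Our lower bounds concern schemes (2) and (14) with admissible proximal terms that are fixed during the run. They do not cover indefinite or adaptive terms. Unbounded parallel blocks, such as the semidefinite cone in the experiment of [1], are also outside our setting. The order of $\Pi_m(K)$ for a general set $K$ at finite $m$ remains open.
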